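# Quantum State Tomography for Tensor Networks in Two Dimensions from One Basis of Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected entangled-pair states (PEPSs) and operators (PEPOs) describe quantum states on a two-dimensional lattice with a number of parameters linear in the number $n$ of qudits. For fixed local and bond dimensions, Qin and Zhu gave recovery guarantees with $O(n\log n/\epsilon^2)$ copies under spherical 3-designs, and with $O(n^3\log n/\epsilon^2)$ copies spread over $\Omega(n\log n)$ Haar random bases. They conjectured that one Haar random basis already gives a stable embedding. We prove this conjecture and then replace the Haar unitary by a very shallow circuit.

On a square lattice, one fixed nearest-neighbor circuit of depth $O(\sqrt{\log n})$, without ancillas, allows the recovery of every PEPS and every PEPO from $O(n\log n/\epsilon^2)$ copies. Nothing is assumed about the matrix rank of the state or the norms of its tensors. This depth is optimal, even among nonadaptive schemes that change the circuit for every copy. More generally, at depth $h$ we bound the copy complexity from above and below by $\exp(ne^{-\Theta(h^2)})$, up to a polynomial factor. In particular, one basis of constant depth determines every PEPO of the given bond dimension uniquely.

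**Keywords:** Quantum state tomography, PEPS, PEPO, stable embedding, stable recovery, single measurement basis, shallow circuits.

## 1 Introduction

Quantum state tomography (QST) estimates the density matrix of $n$ qudits, each of dimension $d$, from measurements on identical copies. Its cost includes the number of copies, the number of measurement settings, and the depth of the circuits that implement those settings. Without structural assumptions, the number of copies is exponential in $n$ even for pure states.

Tensor networks remove this obstruction. For matrix product operators (MPOs), polynomial copy bounds were obtained under Haar random bases [2] and spherical designs [3]. Qin and Zhu [1] treated PEPSs and PEPOs with bounded factors. Let $D$ denote the number of tensor entries multiplied by $\log(1+n)$. Their main theorems give error $\epsilon$ from $O(D/\epsilon^2)$ copies under a spherical 3-design, and from $O(n^2D/\epsilon^2)$ copies under $Q=\Omega(D)$ Haar random bases. Both [1] and [2] conjecture that $Q=1$ suffices for a stable embedding. The difficulty of implementing global measurements is also raised in [1].

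Other work addresses these costs separately. Qin, Lukens, Kirby and Zhu [4] state copy bounds proportional to metric entropy for Haar bases and unitary 3-designs, using moment conditions that hold on average over the bases. Approximate unitary designs are available in low depth [5, 7]. Cho, Oh and Kim [6] show that circuits of depth $O(\log n)$, redrawn for every copy, match the variance of global Clifford shadows. Schemes with a single setting [8–10] enlarge the system, for example by ancillas, to obtain at least $d^{2n}$ outcomes. Sen [11] showed that one Haar random basis separates a fixed pair of low-rank states by a constant times their Frobenius distance. None of these works provides one shallow, ancilla-free basis for a whole tensor network class.

**Our contribution.** We construct such a basis for PEPOs of arbitrary matrix rank and determine how its stability depends on its depth. For a $q\times p$ lattice with $q\le p$, put
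$$v(h)=h\min\{h,q\}.$$
Up to a constant, this bounds the number of sites in a light cone of depth $h$. As in [1], error is measured in trace norm for PEPSs and in Frobenius norm for PEPOs.

**Theorem 1** (informal version of Theorems 3–5). *Consider PEPOs of bond dimension $R$, with $D=nd^2R^4\log(1+n)$, or PEPSs of bond dimension $T$, with $D=ndT^4\log(1+n)$ and $R=T^2$. Assume that $d^n$ exceeds a fixed power of $dR$. Each of the following schemes recovers every such state to error $\epsilon$ with high probability.*

1. *Measure in any number $Q\ge1$ of Haar random bases, $M$ times each, with $QM\ge CD/\epsilon^2$.*
2. *Measure in one fixed basis, given by a nearest-neighbor circuit of depth $h\ge h_0$, using*
$$M\ge \frac{CD}{\epsilon^2}\exp\big(ne^{-v(h)/h_0}\big)$$
*copies. Here $h_0$ is independent of $n$, and is polynomial in $R$ for fixed $d$.*

*In particular, $O(D/\epsilon^2)$ copies suffice at depth $O\big(h_0(\sqrt{\log n}+q^{-1}\log n)\big)$.*

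**Theorem 2** (informal version of Theorem 6). *Every nonadaptive scheme that uses ancilla-free circuits of depth $h$, in any number of bases, needs $\frac14\exp\big(n(d+1)^{-27v(h)}\big)$ copies to recover PEPSs of bond dimension two. For fixed $d$, polynomially many copies therefore require depth $\Omega(\sqrt{\log n}+q^{-1}\log n)$.*

For a square lattice and fixed $d$ and $R$, the bounds compare as follows.

| Measurement | Number of bases | Depth | Copies |
|---|---|---|---|
| 3-design [1] | one POVM, at least $d^{2n}$ outcomes | not analyzed | $n\log n/\epsilon^2$ |
| Haar [1] | $\Omega(n\log n)$ | exponential | $n^3\log n/\epsilon^2$ |
| Haar, this paper | any $Q\ge1$ | exponential | $n\log n/\epsilon^2$ |
| Local circuit, this paper | $1$ | $\sqrt{\log n}$ (optimal) | $n\log n/\epsilon^2$ |

The case $q=1$ covers MPOs of arbitrary matrix rank.

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$, $e_a$ for standard basis vectors, and $Y(a,b)$ for matrix entries. The norm $\|\cdot\|_F$ is the Frobenius norm. The norm $\|\cdot\|_1$ is the trace norm of a matrix and the $\ell_1$ norm of a vector. For a random variable, $\|f\|_{L^r}=(\mathbb E|f|^r)^{1/r}$. The constant $C$ is universal, and $C_d$ depends only on $d$; both may change between occurrences.

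An *$s$-partition* of an integer interval divides it into intervals with lengths in $[s,2s)$. An interval shorter than $s$ is left whole. *Weyl operators* are tensor products of the $d^2$ generalized Pauli matrices.

## 2 Preliminaries of Quantum State Tomography

### 2.1 Quantum measurements

A unitary $U$ defines a measurement basis: one applies $U$ and reads every qudit in the computational basis. For unitaries $U_1,\dots,U_Q$, define
$$\mathcal A(\rho)=\big((U_i\rho U_i^\dagger)(y,y)\big)_{i\in[Q],\,y\in[d^n]}.$$
Each basis is used on $M$ copies, and $\widehat{\boldsymbol p}\in\mathbb R^{Qd^n}$ lists the $Q$ vectors of empirical frequencies.

A *circuit of depth $h$* consists of $h$ layers of arbitrary gates on disjoint sites or edges of the lattice. It uses no ancillas and no intermediate measurements.

### 2.2 Tensor networks in two dimensions

Let $n=qp$ with $q\le p$. Each lattice edge carries an index, whose range is its bond dimension. A PEPO has entries
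$$\rho(\boldsymbol i,\boldsymbol j)=\sum_{\boldsymbol b}\ \prod_{\text{sites }a}X_a^{i_a,j_a}(\boldsymbol b_{\partial a}),$$
where $\boldsymbol b_{\partial a}$ lists the indices on the edges at $a$, and the cores $X_a$ are arbitrary complex tensors. A PEPS is a pure state whose unit vector has the same form, without the indices $j_a$.

Throughout, $\mathbb X$ is either the set of PEPO density matrices or the set of PEPSs with prescribed bond dimensions. These are at most $R$ for PEPOs. For PEPSs they are at most $T$, and we put $R=T^2$. In both cases the elements of $\mathbb X$ are PEPOs of bond dimension at most $R$. Taking direct sums of cores shows that their differences are PEPOs of bond dimension at most $\bar R=2R$.

Let $P$ be the total number of core entries, so $P\le nd^2R^4$ for PEPOs and $P\le ndT^4$ for PEPSs. Put $D=P\log(1+n)$. The upper bounds assume
$$d^n\ge(dR)^A,\tag{1}$$
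where $A$ is a large universal constant. Some condition of this kind is necessary for one basis, because $\mathbb X$ contains all pure states when $R$ is large enough.

### 2.3 Measurement settings

**Definition 1.** For $0<\gamma\le1$, the map $\mathcal A$ is *$\gamma$-stable* if
$$\frac1Q\|\mathcal A(\rho-\sigma)\|_1\ge\gamma\|\rho-\sigma\|_F\qquad\text{for all }\rho,\sigma\in\mathbb X.$$

By Cauchy–Schwarz, this implies $\|\mathcal A(\rho-\sigma)\|_2^2\ge\gamma^2Qd^{-n}\|\rho-\sigma\|_F^2$, which is the embedding inequality used in [1].

**One shallow basis.** Take $s$-partitions of both sides of the lattice. Their products are rectangular *blocks*. Number them $B_1,\dots,B_m$ in snake order, so that consecutive blocks share a side. Set
$$k_0=\min\{q,s\}\min\{p,s\},\qquad \chi=d^{\lfloor k_0/200\rfloor}.$$
Every block has at least $k_0$ sites. In $B_j$, mark two disjoint registers $\mathrm{In}_j$ and $\mathrm{Out}_j$, each of dimension $\chi$. The measurement has three steps.

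1. Apply a fixed unitary $G_j$ to each block, chosen as in Lemma 2.
2. For $2\le j\le m$, measure $\mathrm{Out}_{j-1}$ and $\mathrm{In}_j$ in the Bell basis $\{(V^\dagger\otimes I)\Phi\}$. Here $\Phi=\chi^{-1/2}\sum_a e_a\otimes e_a$, and $V$ ranges over the $\chi^2$ Weyl operators.
3. Measure the remaining qudits in the computational basis.

The Bell basis is a product of two-qudit bases, so these steps amount to one circuit followed by computational readout.

**Theorem 3** (Stable embedding by one shallow basis). *There is $C_d$ such that the following holds with $h_0=(2R)^{C_d}$. Under (1), for every integer $h\ge h_0$ there is a circuit of depth at most $h$ whose basis is $\gamma$-stable with*
$$\gamma=\frac1{10}\exp\Big(-\frac n2\,e^{-v(h)/h_0}\Big).$$

**Haar random bases.** Taking the whole lattice as one block gives the conjectured embedding.

**Theorem 4** (Stable embedding by Haar random bases). *Under (1), for every $Q\ge1$, the map defined by $Q$ independent Haar unitaries is $\frac1{20}$-stable with probability at least $1-2d^{-n}$.*

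Appendix A proves both theorems. There are two main steps. First, the area law reduces the conditions on $G_j$ to a number of tests that is polynomial in the dimension of the block. A unitary design of order independent of $n$ then passes all tests. Second, a suitably weighted Frobenius seminorm loses only a factor $1-O(1/\chi)$ on average when one block is measured. This induction never compares trace and Frobenius norms, so the matrix rank does not enter.

The proof borrows the fourth-moment method for distinguishing states from [12] and the use of designs in large deviation bounds from [14]. The view of measurement outcomes as a source of randomness for the unmeasured qudits comes from projected ensembles [8, 9, 13].

## 3 Stable Recovery for Empirical Measurements

We use the minimum-distance estimator of Yatracos [15]. Let $\mathcal S$ consist of the sets
$$\{(i,y):\mathcal A(\rho)_{i,y}>\mathcal A(\sigma)_{i,y}\},\qquad\rho,\sigma\in\mathbb X,$$
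and put $\|w\|_{\mathcal S}=\max_{S\in\mathcal S}Q^{-1}\big|\sum_{(i,y)\in S}w_{i,y}\big|$. Choose any $\widehat\rho\in\mathbb X$ satisfying
$$\|\mathcal A(\widehat\rho)-\widehat{\boldsymbol p}\|_{\mathcal S}\le\inf_{\rho\in\mathbb X}\|\mathcal A(\rho)-\widehat{\boldsymbol p}\|_{\mathcal S}+\frac1{QM}.\tag{2}$$
The last term allows for the possibility that $\mathbb X$ is not closed.

**Theorem 5** (Stable recovery). *Suppose $\mathcal A$ is $\gamma$-stable, and let $\rho^\star$ be any density matrix. With probability at least $1-e^{-D}$,*
$$\|\widehat\rho-\rho^\star\|\le\frac C\gamma\left(\inf_{\sigma\in\mathbb X}\|\sigma-\rho^\star\|_1+\sqrt{\frac D{QM}}\right).$$
*The norm on the left is the trace norm for PEPSs and the Frobenius norm for PEPOs.*

The proof is in Appendix B. Taking $\rho^\star\in\mathbb X$ and inserting Theorems 3 and 4 gives both copy bounds of Theorem 1. At depth
$$h=\big\lceil h_0\max\{\sqrt{\log n},\,q^{-1}\log n\}\big\rceil\tag{3}$$
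we have $v(h)\ge h_0\log n$. Hence $\gamma\ge1/20$, and $O(D/\epsilon^2)$ copies suffice.

**Theorem 6** (Lower bound at every depth). *Suppose $M$ copies are measured separately by circuits of depth $h\ge1$. The circuits may be different and jointly random, but do not depend on measurement outcomes. If an estimator achieves Frobenius error at most $1/2$ with probability at least $2/3$ for every PEPS of bond dimension two, then*
$$M\ge\frac14\exp\big(n(d+1)^{-27v(h)}\big).$$

The proof is in Appendix C. The bound also applies to trace-norm recovery, and to PEPOs of bond dimension four. It hides a relative phase between two product states, as do the lower bounds for single-qubit measurements in [17, 18].

**Discussion.** If $M$ is polynomial in $n$ and $d$ is fixed, Theorem 6 forces $v(h)=\Omega(\log n)$. Thus both $h^2$ and $hq$ must be $\Omega(\log n)$, and (3) has the optimal dependence on $n$ and $q$. Below that depth, Theorems 1 and 2 have the same doubly exponential form and differ in the constant multiplying $v(h)$.

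The estimator (2) differs from the least-squares estimator of [1]. Its output is always a physical state, and its guarantee tolerates model error. Like [1], we give no efficient algorithm for the optimization. The constants $A$ and $C_d$ are large, and we do not claim that the dependence on $R$, or the logarithm in $D$, is optimal.

## 4 Conclusion

One fixed local circuit attains the copy bound that [1] gives for spherical 3-designs, simultaneously for all PEPSs and PEPOs of a given bond dimension. On a square lattice, constant depth suffices to identify the state, while depth $\Theta(\sqrt{\log n})$ is the threshold for nonadaptive recovery from polynomially many copies.

Two questions remain. The first is whether the depth can be polylogarithmic in the bond dimension. The second is whether choosing circuits adaptively lowers the threshold for general PEPOs.

# Appendices

## A Proof of Theorems 3 and 4

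Constants denoted by $C$ do not depend on $A$, which is chosen last. Put
$$\ell=\lceil480\log_d\bar R\rceil,\qquad k_*=\lceil A\log_d(dR)\rceil.$$
By (1), $n\ge k_*\ge\ell$. Fix an integer $s\ge k_*$, so that $k_0\ge k_*\ge A$. For a block with $k$ sites, write $N=d^k$ and $L=N/\chi^2$. Then
$$N\ge(dR)^A,\qquad N\ge\chi^{200},\qquad\chi\ge e^{k_0/600}.\tag{4}$$
In particular, $\chi$ exceeds any prescribed constant when $A$ is large.

### A.1 Local operator spaces

Divide each block into *cells* by $\ell$-partitions of its sides. A side of a cell is shorter than $\ell$ only if it spans the lattice. Every cell $\omega$ therefore satisfies $\ell\le|\omega|<4\ell^2$, and at most $4|\omega|/\ell$ edges leave it.

Given cores $\vartheta$ of bond dimension $\bar R$ on $\omega$, contract the internal edges. Each assignment of the outgoing indices gives an operator on $\omega$. Let $W_\omega(\vartheta)$ be the span of these operators and the identity. Its dimension is at most
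$$K_\omega=\bar R^{4|\omega|/\ell}+1.$$

Call a space $W=\bigotimes_{\omega\subset B}W_\omega(\vartheta_\omega)$ *admissible* for the block $B$, and let $\mathbb Y_B$ be the union of all admissible spaces. Each admissible space contains $I$. The set $\mathbb Y_B$ is closed under adjoints, since one can conjugate the cores and exchange their physical indices.

A PEPO $\Delta$ of bond dimension at most $\bar R$ is fixed by the orthogonal projection onto $W_\omega$ on each cell, where $W_\omega$ is built from its own cores. These projections commute, so
$$\Delta\in W_1\otimes\cdots\otimes W_m\quad\text{with }W_j\text{ admissible for }B_j.\tag{5}$$

**Lemma 1.** *There is a positive integer $\theta\le(dR)^C$ with the following property. Every block $B$ has a set $\mathcal N_B$ of at most $N^\theta$ operators of unit Frobenius norm, such that each $Y\in\mathbb Y_B$ can be written as*
$$Y=\sum_{E\in\mathcal N_B}c_EE,\qquad\sum_E|c_E|\le N^{1/80}\|Y\|_F.$$

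*Proof.* Fix a cell, and let $H=d^{2|\omega|}$ be the dimension of its operator space. Let $X(\vartheta)$ be the matrix whose columns are the vectorized spanning operators of $W_\omega(\vartheta)$. Its entries are polynomials of degree at most $|\omega|$. For $\lambda>0$, put
$$\Pi(\vartheta,\lambda)=I-\lambda(XX^\dagger+\lambda I)^{-1}.$$
This is a contraction. As $\lambda\to0$, it converges to the orthogonal projector onto $W_\omega(\vartheta)$.

Compare the real and imaginary parts of every entry with every multiple of $H^{-3}$ in $[-1,1]$. After multiplication by $\det(XX^\dagger+\lambda I)>0$, the comparisons are the signs of $O(H^5)$ polynomials. These have degree at most $2|\omega|H$ in at most $2|\omega|d^2\bar R^4+1$ real variables. By Fact 1 in Appendix D, there are at most $H^{C|\omega|d^2\bar R^4}$ sign patterns.

Assign to each $\vartheta$ a pattern that occurs along a sequence $\lambda\to0$. Two subspaces with the same assigned pattern have projectors within $\sqrt2H^{-2}\le H^{-1/2}$ in operator norm. Choose one subspace for each assigned pattern. Let $\mathcal N_\omega$ contain an orthonormal basis of each chosen subspace, together with the $H$ matrix units. Then
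$$|\mathcal N_\omega|\le d^{\theta|\omega|},\qquad\theta=\lceil C\ell^2d^2\bar R^4\rceil.$$

Take a unit vector in $W_\omega(\vartheta)$. Expand its projection onto the corresponding chosen subspace in that subspace's basis, and expand the remainder in matrix units. The coefficients have absolute sum at most $\sqrt{K_\omega}+1$.

Let $\mathcal N_B$ consist of the tensor products of elements of the sets $\mathcal N_\omega$. First expand $Y$ in a product orthonormal basis of its admissible space, and then expand every factor as above. The absolute sum of the coefficients is at most $\|Y\|_F$ times
$$\prod_\omega\sqrt{K_\omega}\big(\sqrt{K_\omega}+1\big)\le\prod_\omega2K_\omega\le\bar R^{6k/\ell}\le N^{1/80}.$$
The middle inequality uses $|\omega|\ge\ell$ and $\bar R\ge2$. ∎

### A.2 Choice of the block unitaries

Index the computational basis of a block by $(x,\alpha)$. Here $\alpha\in[\chi]^2$ labels the registers In and Out, and $x\in[L]$ labels the other qudits. For an operator $Y$ on the block, put
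$$Y^\circ=Y-\frac{\operatorname{tr}Y}{N}I,\qquad z_x(Y;\alpha,\beta)=N\,(GY^\circ G^\dagger)\big((x,\alpha),(x,\beta)\big).$$
Let $g_\alpha\in\mathbb C^N$ be independent standard complex Gaussian vectors. For $1\le j\le4$ and labels $\alpha_l,\beta_l$, define the multilinear form
$$\mathcal E(Y_1,\dots,Y_j)=\frac1L\sum_x\prod_{l=1}^jz_x(Y_l;\alpha_l,\beta_l)-\mathbb E\prod_{l=1}^jg_{\alpha_l}^\dagger Y_l^\circ g_{\beta_l}.$$
Call $G$ *mixing* if, for all $j\le4$, all labels, and all $Y_l\in\mathbb Y_B$,
$$|\mathcal E(Y_1,\dots,Y_j)|\le N^{-1/20}\prod_l\|Y_l\|_F.\tag{6}$$
Call a distribution $\mu$ on $U(N)$ *$t$-accurate* if
$$\big\|\mathbb E_\mu\,G^{\otimes t}\otimes\overline G^{\otimes t}-\mathbb E_{\rm Haar}\,G^{\otimes t}\otimes\overline G^{\otimes t}\big\|_{\rm op}\le N^{-3t}.$$

**Lemma 2.** *Let $t=280\theta$. A unitary drawn from a $t$-accurate distribution is mixing with probability at least $1-1/N$.*

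*Proof.* Put $u=35\theta$. Fix $j$, the labels, and operators with $\|Y_l\|_F\le1$. Write $z_{x,l}=z_x(Y_l;\alpha_l,\beta_l)$ and $F=L^{-1}\sum_x\prod_lz_{x,l}$. We first take $G$ Haar distributed.

*The mean.* Let $\widetilde Y=\bigotimes_lY_l^\circ$, and let $S_\pi$ be the operators that permute the $j$ tensor factors. By Schur–Weyl duality, the Haar twirl of $\widetilde Y$ is its orthogonal projection onto the span of the $S_\pi$. Their Gram matrix is $N^j(I+O(1/N))$. Also $|\operatorname{tr}(S_\pi^\dagger\widetilde Y)|\le1$: a cycle of length one contributes zero, and a longer cycle contributes at most the product of its Frobenius norms. Thus $N^j$ times the twirl equals
$$\sum_\pi\big(\operatorname{tr}(S_\pi^\dagger\widetilde Y)+O(1/N)\big)S_\pi.$$
The mean $\mathbb EF$ is an entry of this matrix. By Wick's formula, the Gaussian expectation in $\mathcal E$ is the same entry without the error terms. Hence $|\mathbb E\mathcal E|\le C/N$, and the Gaussian expectation has modulus at most $24$.

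*Moments of one entry.* Write a standard complex Gaussian vector as $g=\|g\|_2\,\phi$, where $\phi$ is a uniform unit vector independent of $\|g\|_2$. Jensen's inequality and Fact 2 give, for $r\ge2$,
$$\|N\phi^\dagger Y_l^\circ\phi\|_{L^r}\le\|g^\dagger Y_l^\circ g\|_{L^r}\le r.$$
For an off-diagonal entry, apply polarization to the two orthonormal vectors involved. This expresses the entry as one half of a sum of four such terms with unimodular coefficients. In all cases, $\|z_{x,l}\|_{L^r}\le2r$.

*Concentration.* Put $\lambda=N^{1/20}$. Define $\widetilde F$ by replacing each $z_{x,l}$ in $F$ with its projection onto the complex disk of radius $\lambda$. Then
$$|F-\widetilde F|\le\frac1L\sum_{x,l}\lambda^{-5}|z_{x,l}|^9,\qquad\text{so}\qquad\|F-\widetilde F\|_{L^{2u}}\le Cu^9N^{-1/4}.$$
For fixed $l$, the positions $((x,\alpha_l),(x,\beta_l))$ lie in distinct rows and columns. The absolute sum of such entries is at most the trace norm. Therefore
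$$\sum_x|z_{x,l}(G)-z_{x,l}(G')|\le N\|GY_l^\circ G^\dagger-G'Y_l^\circ G'^\dagger\|_1\le2N\|G-G'\|_F.$$
It follows that $\widetilde F$ is $8\chi^2\lambda^3$-Lipschitz. Fact 3 and (4) now give, for large $A$,
$$\|\mathcal E\|_{L^{2u}}\le C\chi^2u^9N^{-1/4}\le N^{-1/5}.\tag{7}$$

*Passage to a $t$-accurate distribution.* As a polynomial in $G$ and $\overline G$, each $z_{x,l}$ has bidegree $(1,1)$ and absolute coefficient sum at most $N^2$. Using $1=\sum_i|G(1,i)|^2$, make $\mathcal E$ homogeneous of bidegree $(4,4)$. Its absolute coefficient sum is at most $N^8+24N^4\le N^9$.

Consequently, $|\mathcal E|^{2u}$ has bidegree $(t,t)$ and absolute coefficient sum at most $N^{18u}$. Replacing Haar measure by $\mu$ changes its mean by at most $N^{18u-3t}=N^{-6u}$. By (7) and Markov's inequality,
$$\mathbb P_\mu\big(|\mathcal E|>N^{-1/10}\big)\le2N^{-u/5}.$$
There are at most $4N^{4\theta+1}$ choices of $j$, labels, and operators in $\mathcal N_B$. With probability at least $1-1/N$, all of them satisfy $|\mathcal E|\le N^{-1/10}$. Multilinearity and Lemma 1 extend this bound to $\mathbb Y_B$ at a cost of $N^{4/80}$, which gives (6). ∎

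### A.3 Measuring one block

Let $W$ be admissible. Consider an operator on an incoming $\chi$-dimensional register and the block:
$$Y=\sum_{a,b\in[\chi]}e_ae_b^\dagger\otimes Y_{ab},\qquad Y_{ab}\in W.$$
Put $Y^\circ=\sum_{a,b}e_ae_b^\dagger\otimes Y_{ab}^\circ$, and define the seminorm
$$\nu(Y)^2=\|Y^\circ\|_F^2+\frac{|\operatorname{tr}Y|^2}{\chi}.$$
It is invariant under unitary conjugation of the incoming register.

Apply $G$, project the incoming register and In onto $\Phi$, and project the unmarked qudits onto $e_x$. Let $Z_x(Y)$ be $N$ times the operator that remains on Out. Explicitly,
$$Z_x(Y)=\frac{w_x+(\operatorname{tr}Y)I}{\chi},\qquad w_x(c,c')=\sum_{a,b}z_x\big(Y_{ab}^\circ;(a,c),(b,c')\big).\tag{8}$$

**Lemma 3.** *If $G$ is mixing and $x$ is uniform in $[L]$, then*
$$\mathbb E_x\|Z_x(Y)\|_F\ge\Big(1-\frac C\chi\Big)\nu(Y),\qquad
\mathbb E_x|\operatorname{tr}Z_x(Y)|\ge\frac{\nu(Y)}{10\sqrt\chi},\qquad
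\mathbb E_x\sum_c|Z_x(Y)(c,c)|\ge\frac{\nu(Y)}{10}.$$

*Proof.* Normalize $\nu(Y)=1$ and write $\tau=\operatorname{tr}Y$. Then $\|Y^\circ\|_F\le1$ and $|\tau|\le\sqrt\chi$. For $Z=(w+\tau I)/\chi$ and a fixed $c$, set
$$X_1=\|Z\|_F,\qquad X_2=\sqrt\chi\,|\operatorname{tr}Z|,\qquad X_3=\chi|Z(c,c)|.$$

The Gaussian counterpart of $w_x$ is $w(c,c')=f_c^\dagger Y^\circ f_{c'}$, where the vectors $f_c=\sum_ae_a\otimes g_{(a,c)}$ are independent and standard. Each entry has mean zero and second absolute moment $\|Y^\circ\|_F^2$. Hence
$$\mathbb EX_1^2=1,\qquad\mathbb EX_2^2=\|Y^\circ\|_F^2+\chi|\tau|^2\ge1,\qquad\mathbb EX_3^2=\|Y^\circ\|_F^2+|\tau|^2\ge1.$$
Fact 2 gives $\mathbb EX_i^4\le81(\mathbb EX_i^2)^2$ for $i=2,3$. For $X_1$, expand
$$X_1^2=\frac1{\chi^2}\sum_{c,c'}|w(c,c')|^2+\frac2{\chi^2}\operatorname{Re}\Big(\bar\tau\sum_cw(c,c)\Big)+\frac{|\tau|^2}\chi.$$
Entries with disjoint index sets are independent. At most $4\chi^3$ pairs of entries share an index, so the first term has variance at most $324/\chi$. The second has variance at most $4/\chi^2$. Thus $\mathbb EX_1^4\le1+C/\chi$.

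We transfer these moments to $w_x$. We have $\sum_{a,b}\|Y_{ab}^\circ\|_F\le\chi$, and every $Y_{ab}^\circ$ and its adjoint belong to $\mathbb Y_B$. Conjugating $z_x(Y_{ab}^\circ;\alpha,\beta)$ takes the adjoint of the operator and exchanges the labels. By (6), the average of any monomial of degree at most four in $w_x,\overline{w_x}$ is within $\chi^4N^{-1/20}$ of its Gaussian value.

Each $X_i^2$ is a quadratic polynomial in $w,\overline w$ with absolute coefficient sum at most $4\chi^2$. The second and fourth moments of $X_i$ therefore change by at most $16\chi^8N^{-1/20}\le1/\chi$. Hölder's inequality gives
$$\mathbb E_xX_i\ge\frac{(\mathbb E_xX_i^2)^{3/2}}{(\mathbb E_xX_i^4)^{1/2}}.$$
The right side is at least $1-C/\chi$ for $i=1$, and at least $1/10$ for $i=2,3$. Summing the last case over $c$ completes the proof. ∎

### A.4 Measuring all blocks

Suppose every $G_j$ is mixing. We prove that every PEPO $\Delta$ of bond dimension at most $\bar R$ satisfies
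$$\|\mathcal A(\Delta)\|_1\ge\frac1{10}\Big(1-\frac C\chi\Big)^{m-1}\|\Delta\|_F.\tag{9}$$

For the analysis only, add a register $\mathrm{Out}_0$ in the state $e_1e_1^\dagger$ and measure it with $\mathrm{In}_1$ in the Bell basis. Each Weyl operator maps $e_1$ to a multiple of a basis vector, and each basis vector arises $\chi$ times. This modification splits each entry of $\mathcal A(\Delta)$ into $\chi$ equal parts, so it preserves the $\ell_1$ norm.

Choose the labels $x_j$ and Weyl operators $V_j$ independently and uniformly. With $V_j$ acting on $\mathrm{Out}_{j-1}$, and $Z_{x_j}$ the map (8) for $B_j$, define
$$\Delta_0=e_1e_1^\dagger\otimes\Delta,\qquad\Delta_j=(Z_{x_j}\otimes\mathrm{id})(V_j\Delta_{j-1}V_j^\dagger).$$
There are $N_j=d^{|B_j|}$ pairs $(x_j,V_j)$, which is exactly the normalizing factor in $Z_{x_j}$. Consequently,
$$\|\mathcal A(\Delta)\|_1=\mathbb E\sum_c|\Delta_m(c,c)|.\tag{10}$$

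For each space $W_j$ in (5), choose an orthonormal basis containing $I/\sqrt{N_j}$. Its other elements are traceless. Let $\mathcal B_j$ be the resulting product basis of $W_{j+1}\otimes\cdots\otimes W_m$, with $\mathcal B_m=\{1\}$. Expand
$$V_j\Delta_{j-1}V_j^\dagger=\sum_{E\in\mathcal B_j}Y_{j,E}\otimes E,\qquad Y_{j,E}\in\mathbb C^{\chi\times\chi}\otimes W_j,$$
and set
$$\Psi_j=\Big(\sum_{E\in\mathcal B_j}\nu(Y_{j,E})^2\Big)^{1/2}.$$
This quantity does not depend on $V_j$. Since $\chi\le N_1$, we have $\nu(e_1e_1^\dagger\otimes Y)\ge\|Y\|_F$ for $Y\in W_1$. Hence $\Psi_1\ge\|\Delta\|_F$.

For $j<m$, substitute $\Delta_j=\sum_EZ_{x_j}(Y_{j,E})\otimes E$ into the definition of $\Psi_{j+1}$. This gives $\Psi_{j+1}^2=\sum_{E\in\mathcal B_j}\zeta_E^2$, where
$$\zeta_E=\begin{cases}\|Z_{x_j}(Y_{j,E})\|_F,&\text{if the first factor of }E\text{ is traceless},\\[2pt]
\sqrt{N_{j+1}/\chi}\;|\operatorname{tr}Z_{x_j}(Y_{j,E})|,&\text{if it is }I/\sqrt{N_{j+1}}.\end{cases}$$
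The operators $Y_{j,E}$ do not depend on $x_j$, and $\sqrt{N_{j+1}}\ge10\chi$. The first two inequalities of Lemma 3 therefore give
$$\mathbb E_{x_j}\zeta_E\ge(1-C/\chi)\,\nu(Y_{j,E})$$
in both cases. By convexity of the Euclidean norm,
$$\mathbb E_{x_j}\Psi_{j+1}\ge\Big(\sum_E(\mathbb E_{x_j}\zeta_E)^2\Big)^{1/2}\ge(1-C/\chi)\Psi_j.$$
Finally, the third inequality of Lemma 3 bounds (10) from below by $\mathbb E\Psi_m/10$. This proves (9).

### A.5 Completion of the proofs

For Theorem 4, take $s=n$, so that $m=1$. By Lemma 2, a Haar unitary fails to be mixing with probability at most $d^{-n}$. By Markov's inequality, at least half of the $Q$ unitaries are mixing with probability at least $1-2d^{-n}$. Summing (9) over these unitaries gives $\gamma=1/20$.

For Theorem 3, Lemmas 2 and 4 provide a mixing unitary of depth at most $t^{C_d}s$ on each block. Fix one for each block and apply them in parallel.

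Two consecutive blocks form a rectangle with sides shorter than $4s$. By Fact 5, the qudits of each Bell pair can be made adjacent, acted on, and returned in depth $O(s)$. Even and odd pairs of blocks are treated in two rounds. The total depth is thus at most $\beta s$, for some $1\le\beta\le(2R)^{C_d}$.

Choose the exponent in $h_0$ so that $h_0\ge\max\{2\beta k_*,\,2400\beta^2\}$, and take $s=\lfloor h/\beta\rfloor$. Then $s\ge h/(2\beta)\ge k_*$. If $s>p$, there is one block and (9) suffices. Otherwise,
$$k_0=v(s)\ge\frac{v(h)}{4\beta^2},\qquad\text{so}\qquad\chi\ge e^{v(h)/h_0}.$$
Since $m\le n/k_0\le n/A$, we have $(1-C/\chi)^{m-1}\ge e^{-n/(2\chi)}$ for large $A$. Substituting in (9) proves Theorem 3. ∎

## B Proof of Theorem 5

We bound the VC dimension of $\mathcal S$ by counting sign patterns, as in [16, 20]. Membership of a fixed outcome in a set of $\mathcal S$ is determined by the sign of a real polynomial. This polynomial has degree at most $2n$ in the $4P$ real coordinates of the cores of $\rho$ and $\sigma$. If $a\ge4P$ outcomes are shattered, Fact 1 gives
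$$2^a\le(4ena/P)^{4P}.$$
Hence the VC dimension is at most $CD$.

Put $\xi=\|\widehat{\boldsymbol p}-\mathcal A(\rho^\star)\|_{\mathcal S}$. The $QM$ outcomes are independent, so symmetrization and Fact 4 give $\mathbb E\xi\le C\sqrt{D/(QM)}$. Changing one outcome changes $\xi$ by at most $1/(QM)$. By McDiarmid's inequality, $\xi\le C\sqrt{D/(QM)}$ with probability at least $1-e^{-D}$.

For density matrices $\rho$ and $\sigma$, the entries of $\mathcal A(\rho-\sigma)$ sum to zero. Thus
$$\|\mathcal A(\rho-\sigma)\|_{\mathcal S}\le\frac1{2Q}\|\mathcal A(\rho-\sigma)\|_1\le\frac12\|\rho-\sigma\|_1.$$
The first inequality is an equality when $\rho,\sigma\in\mathbb X$. For every $\sigma\in\mathbb X$, stability and (2) now give
$$\frac\gamma2\|\widehat\rho-\sigma\|_F\le\|\mathcal A(\widehat\rho-\sigma)\|_{\mathcal S}\le2\|\mathcal A(\sigma)-\widehat{\boldsymbol p}\|_{\mathcal S}+\frac1{QM}\le\|\sigma-\rho^\star\|_1+2\xi+\frac1{QM}.$$
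Apply the triangle inequality and take the infimum over $\sigma$. For PEPSs, use in addition the identity $\|\widehat\rho-\sigma\|_1=\sqrt2\|\widehat\rho-\sigma\|_F$ for pure states. ∎

## C Proof of Theorem 6

Let $\phi$ and $\phi'$ be product vectors whose factors at one distinguished site are $e_1$ and $e_2$, respectively. All their other factors are independent uniform unit vectors. Then
$$\psi_\pm=\frac{\phi\pm\phi'}{\sqrt2}$$
are orthogonal PEPSs of bond dimension at most two. For a fixed circuit $U$ of depth $h$, the total variation distance between their outcome distributions is at most
$$b(U)=\sum_y|(U\phi)(y)|\,|(U\phi')(y)|.$$

Let $S_i$ be the set of sites within $\ell_\infty$ distance $h$ of site $i$. Put $\kappa=(2h+1)\min\{q,2h+1\}$, so that $3\le\kappa\le9v(h)$. Every $S_i$ has at most $\kappa$ sites, and every site lies in at most $\kappa$ of these sets. A greedy choice gives a set $\mathcal I$ of at least $n/\kappa^2-1$ sites whose sets $S_i$ are disjoint and avoid the distinguished site.

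The projector $\Pi_i=U^\dagger(e_1e_1^\dagger)_iU$ is supported on $S_i$. Put $a_i=\phi^\dagger\Pi_i\phi$ and $a_i'=\phi'^\dagger\Pi_i\phi'$. Under either product state, the events $y_i=1$ for $i\in\mathcal I$ are independent. Grouping outcomes according to these events and applying Cauchy–Schwarz gives
$$b(U)\le\prod_{i\in\mathcal I}\Big(\sqrt{a_ia_i'}+\sqrt{(1-a_i)(1-a_i')}\Big)\le\prod_{i\in\mathcal I}\Big(1-\frac{(a_i-a_i')^2}2\Big).$$
Over the choice of $\phi$ and $\phi'$, the last factors are independent, with means $1-\operatorname{Var}(a_i)$.

Expand $\Pi_i=\sum_Vc_VV$ in Weyl operators on $S_i$. Since $\Pi_i$ is a projector of normalized trace $1/d$,
$$\sum_{V\ne I}|c_V|^2=\frac1d-\frac1{d^2}.$$
The random variables $\phi^\dagger V\phi$ are orthogonal in $L^2$. Each nonidentity factor of $V$ multiplies the second absolute moment by $1/(d+1)$. Therefore $\operatorname{Var}(a_i)\ge(d+1)^{-\kappa-2}$, and
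$$\mathbb E\,b(U)\le\exp\big(-(n/\kappa^2-1)(d+1)^{-\kappa-2}\big)\le\frac43\exp\big(-n(d+1)^{-27v(h)}\big).\tag{11}$$
The last step uses $\kappa^2(d+1)^{\kappa+2}\le(d+1)^{3\kappa}$.

The density matrices of $\psi_+$ and $\psi_-$ are at Frobenius distance $\sqrt2$. The assumed estimator distinguishes them, so their complete measurement records are at total variation distance at least $1/3$. Conditioned on the circuits $U_1,\dots,U_M$, this distance is at most $\sum_jb(U_j)$. Average over the circuits and over $\phi,\phi'$, and apply (11). ∎

## D Auxiliary Materials

We use the following published results.

**Fact 1** (Warren's bound, in the form of [20]). If $a\ge b$, then $a$ real polynomials of degree at most $\delta$ in $b$ variables take at most $(8e\delta a/b)^b$ sign patterns in $\{-,0,+\}^a$. In particular, $(8e\delta a)^b$ is an upper bound for every $a\ge1$.

**Fact 2** ([21, Chapter 5]). A real or complex polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^r}\le(r-1)\|f\|_{L^2}$ for $r\ge2$.

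**Fact 3** (moment form of [22, Corollary 17]). If $f:U(N)\to\mathbb C$ is $\lambda$-Lipschitz in Frobenius norm, then $\|f-\mathbb Ef\|_{L^r}\le C\lambda\sqrt{r/N}$ under Haar measure, for $r\ge1$.

**Fact 4** ([23, Section 8.3]). Let $\mathcal S$ have VC dimension at most $a$, and fix points $y_1,\dots,y_b$. For independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_i\varepsilon_i\mathbf 1_S(y_i)\Big|\le C\sqrt{ab},\qquad a\ge1.$$

**Fact 5** ([24, 25]). Every permutation of an $a\times b$ grid can be performed by $O(a+b)$ layers of nearest-neighbor swaps. Every unitary on $b$ qudits is a product of $d^{O(b)}$ one- and two-qudit gates. After inserting swaps, the same bound holds on a path.

**Fact 6** (consequence of [26, Theorem 5]). On a path of $k$ qudits, apply a Haar gate to a uniformly chosen edge. For $t\ge2$, the $t$-th moment operator of this distribution is within $1-1/(kt^{C_d})$ of the Haar moment operator, in operator norm.

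The last lemma supplies the block circuits. Du, Cheng and Ma [7] have constructed ancilla-free qubit designs whose depth scales with the side length, and we claim no novelty for that scaling. We include a proof of the qudit statement, at the accuracy needed above. It combines the alternating diagonal unitaries of Nakata, Hirche, Koashi and Winter [19] with hashing after encoding, in the spirit of [28].

**Lemma 4.** *Let $t\ge2$. On a rectangle of $k\ge2$ qudits with sides at most $2s$, there is a $t$-accurate distribution of circuits of depth at most $t^{C_d}s$.*

*Proof.* Put $N=d^k$. Repeating a distribution raises its moment error to the corresponding power. If $k<4t^2$, Fact 6 applied along a snake path proves the lemma. Assume now that $k\ge4t^2$.

*Step 1: linear maps on a path.* Identify the levels of a qudit with the additive group $\mathbb G=\prod_\varpi\mathbb F_\varpi$, where $\varpi$ runs over the prime factors of $d$ with multiplicity. An element of $\prod_\varpi GL_a(\mathbb F_\varpi)$ permutes the basis $\mathbb G^a$ of a path of $a$ qudits. We claim that it has a circuit of depth $O(a)$.

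Treat the fields simultaneously. Eliminate entry $(i,j)$, for $i>j$, at time $a-i+2j$ by an invertible operation on rows $i-1$ and $i$. This is the schedule of [27], and it leaves an upper triangular matrix after $O(a)$ layers. To apply an upper triangular matrix, let coordinate $i$ begin moving right at time $2i-1$. It is first multiplied by its diagonal coefficient. It then swaps past each coordinate $j>i$, adding the required multiple of that still unmodified coordinate. Undoing the resulting reversal takes another $O(a)$ layers.

*Step 2: separating maps.* Put $b=\lceil\log_2(24t^2)\rceil$ and $J=\lceil9t^2b\log_2d\rceil$. Divide $[a]$ into segments by a $b$-partition. There are maps $\Lambda_1,\dots,\Lambda_J$ as in Step 1 with the following property:

> For any $2t$ nonzero vectors in $\mathbb G^a$, some $\Lambda_j$ makes all of them nonzero on one common segment.

If $a<b$, the identity suffices. Otherwise, let $a'\ge a/(2b)$ be the number of segments, and choose the maps independently and uniformly. The image of a nonzero vector vanishes on $r$ prescribed coordinates with probability at most $2^{-r}$.

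If one map fails for a given tuple, some image vanishes on at least $y=\lceil a'/(2t)\rceil$ segments. This has probability at most
$$2t\binom{a'}y2^{-by}\le2t(2et\,2^{-b})^y\le2^{-y}\le2^{-a/(4tb)}.$$
Since $d^{2ta}2^{-Ja/(4tb)}<1$, suitable maps exist.

*Step 3: random diagonal unitaries.* Apply Step 2 to the columns of the rectangle. Their segments divide the rectangle into horizontal strips of fewer than $2b$ rows. Regard each strip as a snake path of length at most $4bs$, and apply Step 2 to it, obtaining maps $\Lambda'_1,\dots,\Lambda'_J$.

For each $(j,j')\in[J]^2$, apply $\Lambda_j$ to all columns and then $\Lambda'_{j'}$ to all strips. On every segment of every strip, apply a diagonal unitary with fresh independent uniform phases. Then undo the two linear maps. By Step 1 and Fact 5, the total depth is $J^2\cdot O(bs+d^{O(b)})\le t^{C_d}s$.

The resulting unitary is diagonal. Its moment operator is therefore diagonal in the basis indexed by $(y_1,\dots,y_t,y'_1,\dots,y'_t)\in(\mathbb G^k)^{2t}$. The entry is one if the multisets $\{y_l\}$ and $\{y'_l\}$ agree. Otherwise, choose a string $y$ with different multiplicities in the two multisets. Apply Step 2 to its differences from the other distinct strings: first to one nonzero column of each difference, and then to the resulting strip. In some round, some segment separates $y$ from all the others. Its independent phase has a nonzero integer coefficient, so the entry is zero.

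Thus the moment operator is the projector $P_Z$ onto pairs of equal multisets. Conjugating the circuit by the Fourier transform of $\mathbb G$ on every site gives the corresponding projector $P_X$ in the Fourier basis. Both ranges contain the range of the Haar moment projector $P_H$.

*Step 4: alternation.* For a permutation $\pi$ of $[t]$, let $D_\pi$ project onto the basis vectors satisfying $y_l=y'_{\pi(l)}$ for all $l$. Its Fourier counterpart $F_\pi$ projects onto vectors invariant under simultaneous shifts of each pair $(y_l,y'_{\pi(l)})$. The product $F_\pi D_\pi$ projects onto a single vector $\Omega_\pi$. This vector is a product of maximally entangled pairs and lies in the range of $P_H$.

If $\pi\ne\pi'$, choose $l$ with $\pi(l)\ne\pi'(l)$. Let $D'$ impose only $y_l=y'_{\pi'(l)}$, and let $F'$ average the $N$ simultaneous shifts of $(y_l,y'_{\pi(l)})$. Only the zero shift preserves the constraint, so $D'F'D'=D'/N$. Hence $\|F_\pi D_{\pi'}\|_{\rm op}\le N^{-1/2}$.

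Take a unit vector $f$ in the range of $P_Z-P_H$. Write $f=\sum_\pi f_\pi$, with disjoint supports and $D_\pi f_\pi=f_\pi$. The vector $F_\pi f$ is orthogonal to $\Omega_\pi$, whereas $F_\pi f_\pi$ is a multiple of $\Omega_\pi$. It follows that
$$\|F_\pi f\|_2\le\sum_{\pi'\ne\pi}\|F_\pi f_{\pi'}\|_2\le\sqrt{t!/N}.$$
Since $P_X\preceq\sum_\pi F_\pi$, we obtain
$$\|P_XP_Z-P_H\|_{\rm op}\le\frac{t!}{\sqrt N}\le N^{-1/4},$$
where the last step uses $k\ge4t^2$. Alternating the two distributions $12t$ times reduces the error to $N^{-3t}$. ∎
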